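# A Short Proof and a Correction of the Condition Number Bounds for the Linear Finite Volume Element Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The condition number bounds of Wang, Huang, and Li (arXiv:1802.01416, Theorem 3.3) for the linear finite volume element method are revisited. They were stated for every sufficiently fine simplicial mesh. It is shown that in this generality they are false in each dimension $d\ge 2$, and a corrected theorem is given with a short proof. The proof writes the stiffness matrix exactly as a finite element matrix with a piecewise constant nonsymmetric coefficient. If this coefficient differs from the element average of the diffusion matrix by a relative amount $\eta_h<1$, the bounds hold, with and without diagonal scaling, with $\eta_h$ in place of the original fineness parameter and one misplaced factor inverted. The original statement is recovered in full in one dimension. With that factor inverted, it is also recovered under its original fineness hypothesis for triangles with angles at most $120^\circ$, for nonobtuse tetrahedra, and for elements that are equilateral in the metric of the inverse diffusion matrix. On a general mesh it suffices to strengthen the fineness hypothesis by a shape factor, which for triangles is controlled by the largest angle alone.

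## 1 Introduction

The linear finite volume element method (FVEM) computes a continuous piecewise linear function whose fluxes balance on the cells of a dual mesh. For a variable diffusion matrix, its stiffness matrix is generally nonsymmetric. A suitable condition number is then the largest singular value divided by the smallest eigenvalue of the symmetric part. When that eigenvalue is positive, this quotient bounds the convergence rate of minimal residual iterations, by a result of Eisenstat, Elman, and Schultz [EES].

For the finite element method (FEM), conditioning on general meshes is well understood. Fried [F] bounds the smallest eigenvalue with the help of a density function, and Bank and Scott [BS] use Sobolev inequalities to treat locally refined meshes. Kamenski, Huang, and Xu [KHX] extend the second approach to arbitrary simplicial meshes, and Kamenski and Huang [KH] develop the first.

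The two methods are closely related. Their stiffness matrices agree for piecewise constant coefficients; see Bank and Rose [BR], Hackbusch [H], and Xu and Zou [XZ]. For variable coefficients FVEM is commonly treated as a perturbation of FEM, as in Ewing, Lin, and Lin [ELL]. Wang, Huang, and Li [WHL] take this route to carry the bounds of [KHX] over to FVEM. Their main result, Theorem 3.3, is stated for all simplicial meshes satisfying a fineness condition $H_h<\underline d$ that does not involve the shape of the elements. We know of no other proof of it. All our references to [WHL] concern the arXiv text of February 2018; we have not seen the full text of the journal version.

Our aim is a simpler proof of that theorem. **The theorem cannot be proved as stated, because it is false for $d\ge2$.** Its proof applies the trace theorem with a constant independent of the element shape. We show that one flat element in an arbitrarily fine mesh can make the condition number arbitrarily large while the asserted bounds remain bounded. We therefore prove a corrected statement, Theorem 3.3 below, and deduce the bounds of [WHL] from it in one dimension and, under explicit mesh conditions, in higher dimensions (Corollary 3.1). These conditions allow arbitrarily large aspect ratios and arbitrary grading.

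The simplification comes from one identity, which expresses the FVEM matrix as a finite element matrix with an explicit coefficient $B_K$ on each element. The comparison of the two methods then concerns only $d\times d$ matrices. This replaces the orthogonality relations, the interpolation of the coefficient, the trace estimates, and the entrywise analysis of the difference matrix in [WHL]. It also removes the number of neighbors of a vertex from the bounds.

Elementwise tensors of this kind are used by Jacobson [Jac] for the Laplacian with non-barycentric dual cells, where loss of definiteness is also observed. Here the dual cells are barycentric and the nonsymmetry comes from the coefficient. Our eigenvalue estimates use the ideas of [F, BS, KHX, KH], arranged so that the scaled and unscaled matrices are treated together. The only results we quote without proof are Sobolev inequalities.

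The paper is organized as follows. The method and the identity are presented in §2. The bounds are proved in §3, and the counterexample is constructed in §4. Conclusions are drawn in §5.

## 2 Linear finite volume element formulation

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded polyhedral domain, and consider
$$
-\nabla\cdot(\mathbb D\nabla u)=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,
$$
where $\mathbb D=(d_{ij})$ is symmetric and $\underline d\,I\le\mathbb D(x)\le\overline d\,I$ with $\underline d>0$. Let $\mathcal T_h$ be a conforming simplicial mesh with $N$ elements and at least one interior vertex. We assume that $\mathbb D$ is smooth on each element up to its boundary; it may jump between elements. An element $K$ has volume $|K|$ and diameter $h_K$, and $\mathbb D_K$ is the mean of $\mathbb D$ over $K$. The letter $C$ denotes positive constants depending only on $d$ and $\Omega$.

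Let $\phi_j$ be the hat function of the vertex $P_j$ and $\omega_j$ its element patch. The hat functions of the interior vertices span a space $U^h\subset H^1_0(\Omega)$. For $u\in U^h$ we write $u_j=u(P_j)$ and denote the vector of interior values by $\mathbf u$. The barycentric dual cell $K_{P_i}^*$ consists of the points of $\omega_i$ at which $\phi_i$ is the largest hat function. The stiffness matrix $A=(a_{ij})$ is indexed by the interior vertices and given by
$$
a_{ij}=-\int_{\partial K_{P_i}^*}(\mathbb D\nabla\phi_j)\cdot\mathbf n\,ds,
$$
with $\mathbf n$ the outward unit normal.

On a single element $K$ we number the vertices $P_0,\dots,P_d$ and set
$$
e_{ij}=P_j-P_i,\qquad g_{ij}=\nabla\phi_j-\nabla\phi_i,\qquad
\Gamma_{ij}=\{x\in K:\ \phi_i=\phi_j=\max_k\phi_k\}.
$$
Thus $\Gamma_{ij}$ is the interface in $K$ between two dual cells. Let $\mathbb D_{ij}$ be the mean of $\mathbb D$ over $\Gamma_{ij}$. For $d=1$ this is the value at the midpoint $x_K$. Differentiating $\sum_i\phi_i=1$ and $\sum_i\phi_iP_i=x$ gives the first two of the identities
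$$
\sum_i\nabla\phi_i=0,\qquad \sum_iP_i\nabla\phi_i^T=I,\qquad \sum_{i<j}e_{ij}g_{ij}^T=(d+1)I, \tag{1}
$$
and the third follows from them by expanding the products.

**Lemma 2.1.** *For all $u,v\in U^h$,*
$$
\mathbf v^TA\mathbf u=\sum_{K\in\mathcal T_h}|K|\,\nabla v\cdot B_K\nabla u,
\qquad B_K=\frac1{d+1}\sum_{i<j}e_{ij}\,g_{ij}^T\,\mathbb D_{ij}. \tag{2}
$$

*Proof.* The pyramid with base $\Gamma_{ij}$ and apex $P_i$ is the part of $K$ where $\phi_i$ is the largest barycentric coordinate and $\phi_j$ the second largest. By symmetry its volume is $|K|/(d(d+1))$. Its height is $1/|g_{ij}|$, since $\phi_j-\phi_i$ equals $0$ on the base and $-1$ at the apex. Hence the unit normal $\mathbf n_{ij}$ pointing from the cell of $P_i$ into that of $P_j$ satisfies
$$
|\Gamma_{ij}|\,\mathbf n_{ij}=\frac{|K|}{d+1}\,g_{ij}.
$$
The two cells adjacent to $\Gamma_{ij}$ together contribute
$$
(v_j-v_i)\int_{\Gamma_{ij}}(\mathbb D\nabla u)\cdot\mathbf n_{ij}\,ds
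=\frac{|K|}{d+1}\,(\nabla v\cdot e_{ij})\;g_{ij}\cdot\mathbb D_{ij}\nabla u
$$
to $\mathbf v^TA\mathbf u$. Summing over all interfaces gives (2). $\square$

By (1),
$$
B_K-\mathbb D_K=\frac1{d+1}\sum_{i<j}e_{ij}\,g_{ij}^T\,(\mathbb D_{ij}-\mathbb D_K). \tag{3}
$$
In particular $B_K=\mathbb D_K$ when $\mathbb D$ is constant on $K$, which is the known agreement of FVEM and FEM.

## 3 Conditioning of the stiffness matrix

For a square matrix $G$ whose symmetric part $G_s=(G+G^T)/2$ is positive definite, put
$$
\kappa(G)=\frac{\sigma_{\max}(G)}{\lambda_{\min}(G_s)}.
$$
We estimate $\kappa(A)$ and $\kappa(S^{-1}AS^{-1})$, where $S=\operatorname{diag}(\sqrt{a_{jj}})$ is the Jacobi scaling. The distance between FVEM and FEM is measured by
$$
\eta_K=\big\|\mathbb D_K^{-1/2}(B_K-\mathbb D_K)\mathbb D_K^{-1/2}\big\|_2,\qquad \eta_h=\max_K\eta_K .
$$
Let $\|u\|_a^2=\sum_K|K|\,\nabla u\cdot\mathbb D_K\nabla u$ be the finite element energy. Lemma 2.1 and the Cauchy–Schwarz inequality give
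$$
|\mathbf v^TA\mathbf u|\le(1+\eta_h)\|u\|_a\|v\|_a,\qquad
\mathbf u^TA\mathbf u\ge(1-\eta_h)\|u\|_a^2 . \tag{4}
$$
Theorems 3.1–3.3 use no other property of FVEM.

The next lemma serves to compare $\eta_h$ with the fineness parameter of [WHL],
$$
H_h=\max_K d^2\big(h_K|\mathbb D|_{1,\infty,K}+h_K^2|\mathbb D|_{2,\infty,K}\big),\qquad \varepsilon_h=H_h/\underline d .
$$
Here $|\mathbb D|_{m,\infty,K}$ is the largest $W^{m,\infty}(K)$ seminorm of an entry of $\mathbb D$. We take $|d_{ij}|_{1,\infty,K}=\sup_K|\nabla d_{ij}|$ with the Euclidean norm. (If the largest partial derivative is used instead, $\varepsilon_h$ should be multiplied by $\sqrt d$ below.) Define the shape factor
$$
\gamma_K=\min\Big\{\frac1d\sum_{i<j}|e_{ij}|\,|z_{ij}|\ :\ z_{ij}\in\mathbb R^d,\ \ \sum_{i<j}e_{ij}z_{ij}^T=I\Big\}.
$$
Taking traces shows that $\gamma_K\ge1$.

**Lemma 3.1.** *Every element satisfies*
$$
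\eta_K\le c_d\,\gamma_K\,\varepsilon_h,\qquad c_d=\frac{3d-1}{2d+2}<\frac32 . \tag{5}
$$
*Moreover, $\eta_K\le\varepsilon_h$ if $K$ is*

1. *a triangle with no angle larger than $120^\circ$,*
2. *a tetrahedron with no obtuse dihedral angle, or*
3. *a simplex that is equilateral in the metric $\mathbb D_K^{-1}$.*

*Proof.* On $K$ the matrix $\mathbb D$ is Lipschitz in the spectral norm with constant $L=d\,|\mathbb D|_{1,\infty,K}$, and $d\,Lh_K\le H_h$. Fix a unit vector $\xi$ and put $w=(\mathbb D-\mathbb D_K)\xi$. By (3),
$$
(B_K-\mathbb D_K)\xi=\mathcal E(w):=\frac1{d+1}\sum_{k<l}(g_{kl}\cdot w_{kl})\,e_{kl},
$$
where a function with subscripts $kl$ stands for its mean over $\Gamma_{kl}$.

We first evaluate $\mathcal E$ on a field $q\,e_{ij}$ parallel to one edge, where the scalar function $q$ has mean zero on $K$ and Lipschitz constant $\ell$. Since $\nabla\phi_k\cdot e_{ij}=\delta_{kj}-\delta_{ki}$,
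$$
(d+1)\,\mathcal E(q\,e_{ij})=\Big(2q_{ij}+\sum_{k\ne i,j}q_{jk}\Big)e_{ij}+\sum_{k\ne i,j}(q_{ik}-q_{jk})\,e_{ik}. \tag{6}
$$
The mean of $|x-y|$ over $y\in K$ is convex in $x$. At a vertex $P_m$ it is at most $\frac d{d+1}h_K$, because $|P_m-y|\le(1-\phi_m(y))h_K$. Hence $|q|\le\frac d{d+1}\ell h_K$ on $K$.

The affine map $x\mapsto x+(\phi_i(x)-\phi_j(x))e_{ij}$ exchanges $P_i$ and $P_j$ and carries $\Gamma_{ik}$ onto $\Gamma_{jk}$. On $\Gamma_{ik}$ we have $0\le\phi_i-\phi_j\le\frac12$, so $|q_{ik}-q_{jk}|\le\frac12\ell|e_{ij}|$. Inserting these two estimates in (6) yields
$$
|\mathcal E(q\,e_{ij})|\le\Big(\frac d{d+1}+\frac{d-1}{2(d+1)}\Big)\ell h_K|e_{ij}|=c_d\,\ell h_K|e_{ij}| .
$$
Now take $z_{ij}$ attaining $\gamma_K$ and write $w=\sum_{i<j}(z_{ij}\cdot w)\,e_{ij}$. Each coefficient has mean zero and Lipschitz constant at most $L|z_{ij}|$. Therefore $\|B_K-\mathbb D_K\|_2\le c_d\gamma_K\,d\,Lh_K\le c_d\gamma_KH_h$, which implies (5).

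For a triangle with largest angle $\theta$, use the two edges enclosing $\theta$ and their dual basis. This gives $\gamma_K\le1/\sin\theta$. In case 1 we have $\sin\theta\ge\sqrt3/2>5/6=c_2$.

In case 2 use the classical identity behind the cotangent formula,
$$
I=\sum_{i<j}(-\nabla\phi_i\cdot\nabla\phi_j)\,e_{ij}e_{ij}^T,
$$
which follows from (1) by expansion. Its coefficients are nonnegative for a nonobtuse simplex, so taking traces gives $\gamma_K=1$. Also $c_3=1$.

In case 3 the simplex $\mathbb D_K^{-1/2}K$ is regular, so $\mathbb D_K^{-1/2}e_{ij}$ and $\mathbb D_K^{1/2}g_{ij}$ are parallel. The product of their lengths is then $e_{ij}\cdot g_{ij}=2$. Since $\|\mathbb D_{ij}-\mathbb D_K\|_2\le Lh_K$, (3) gives
$$
\eta_K\le\frac1{d+1}\binom{d+1}2\,\frac{2Lh_K}{\underline d}\le\varepsilon_h .\qquad\square
$$

If the columns of an invertible matrix $E$ are unit vectors along $d$ edges of $K$, then $I=EE^{-1}$ shows that $\gamma_K\le\|E^{-1}\|_2$. A bound on $\gamma_K$ is thus a condition of the maximum angle type known from interpolation theory [BA, Jam, KKV]. It holds in particular for shape-regular meshes.

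### 3.1 Largest singular value of the stiffness matrix

In this subsection and the next, $W=\operatorname{diag}(w_j)$ is any positive diagonal matrix.

**Theorem 3.1.** *On any simplicial mesh,*
$$
\sigma_{\max}(W^{-1}AW^{-1})\le(d+1)(1+\eta_h)\max_j\frac{\|\phi_j\|_a^2}{w_j^2}.
$$

*Proof.* Only $d+1$ hat functions are nonzero on each element, so $\|u\|_a^2\le(d+1)\sum_ju_j^2\|\phi_j\|_a^2$, as in [KHX, Lemma 4.1]. The singular value is the maximum of $\mathbf v^TA\mathbf u$ over $|W\mathbf u|=|W\mathbf v|=1$. The claim follows from (4). $\square$

### 3.2 Smallest eigenvalue of the symmetric part

We use the following Sobolev inequalities for $u\in H_0^1(\Omega)$:
$$
\begin{aligned}
\|u\|_{L^\infty}^2&\le|\Omega|\,\|\nabla u\|_{L^2}^2, && d=1,\\
\|u\|_{L^{2p}}^2&\le Cp\,|\Omega|^{1/p}\|\nabla u\|_{L^2}^2, && d=2,\ \ 1\le p<\infty,\\
\|u\|_{L^{2d/(d-2)}}^2&\le C\|\nabla u\|_{L^2}^2, && d\ge3 .
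\end{aligned} \tag{7}
$$
The first is elementary. The second, with $C$ independent of $p$, follows from [GT, Lemmas 7.12 and 7.14], and the third is [GT, Theorem 7.10]. For a positive piecewise constant function $\rho$ define
$$
\Phi(\rho)=\begin{cases}
\|\rho\|_{L^1}, & d=1,\\[2pt]
\|\rho\|_{L^1}\Big(1+\ln\dfrac{|\Omega|\,\|\rho\|_{L^\infty}}{\|\rho\|_{L^1}}\Big), & d=2,\\[6pt]
\|\rho\|_{L^{d/2}}, & d\ge3 .
\end{cases}
$$

**Theorem 3.2.** *If $\eta_h<1$ and $w_j^2\le\int_{\omega_j}\rho\,dx$ for every interior vertex $P_j$, then*
$$
\lambda_{\min}(W^{-1}A_sW^{-1})\ge\frac{(1-\eta_h)\,\underline d}{C\,\Phi(\rho)} .
$$

*Proof.* A linear function on $K$ satisfies
$$
\int_Ku^2\,dx=\frac{|K|}{(d+1)(d+2)}\Big(\sum_iu_i^2+\Big(\sum_iu_i\Big)^2\Big).
$$
Consequently,
$$
|W\mathbf u|^2\le\sum_K\rho|_K\,|K|\sum_{P_i\in K}u_i^2\le C\int_\Omega\rho u^2\,dx\le C\,\Phi(\rho)\,\|\nabla u\|_{L^2}^2 .
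$$
For $d\ne2$ the last step is Hölder's inequality followed by (7). For $d=2$ put $R=|\Omega|\,\|\rho\|_{L^\infty}/\|\rho\|_{L^1}\ge1$ and $p=1+\ln R$. The same two inequalities give
$$
\int_\Omega\rho u^2\,dx\le\|\rho\|_{L^1}^{1-1/p}\|\rho\|_{L^\infty}^{1/p}\|u\|_{L^{2p}}^2\le Cp\,R^{1/p}\|\rho\|_{L^1}\|\nabla u\|_{L^2}^2,
$$
and $R^{1/p}\le \mathrm e$. Finally, $\mathbf u^TA_s\mathbf u\ge(1-\eta_h)\,\underline d\,\|\nabla u\|_{L^2}^2$ by (4). $\square$

### 3.3 Condition number of the stiffness matrix

Let $F_K'$ be the Jacobian matrix of an affine map from the regular simplex of unit volume onto $K$. Let $|\overline K|=|\Omega|/N$, and let $|K_{\min}|$ be the smallest element volume. The mesh quantities in the bounds of [WHL] are
$$
\beta_K=\|(F_K')^{-1}\mathbb D_K(F_K')^{-T}\|_2,\qquad M_h=\max_j\sum_{K\in\omega_j}|K|\beta_K,
$$
$$
\Theta_h=\begin{cases}
1, & d=1,\\[2pt]
1+\ln\dfrac{|\overline K|}{|K_{\min}|}, & d=2,\\[6pt]
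\Big(\dfrac1N\sum\limits_K\Big(\dfrac{|\overline K|}{|K|}\Big)^{\frac{d-2}2}\Big)^{\frac2d}, & d\ge3,
\end{cases}
$$
$$
\Psi_h=\Big(\sum_K|K|\beta_K^{d/2}\Big)^{\frac2d}\ \ (d\ge3),\qquad
\Psi_h=\Big(\sum_K|K|\beta_K\Big)\times\begin{cases}
1, & d=1,\\[2pt]
1+\Big|\ln\dfrac{\max_K\beta_K}{\sum_K|K|\beta_K}\Big|, & d=2 .
\end{cases}
$$

**Theorem 3.3.** *On any simplicial mesh with $\eta_h<1$, the matrix $A_s$ is positive definite and*
$$
\kappa(A)\le\frac C{1-\eta_h}\,\frac{NM_h\Theta_h}{\underline d},\qquad
\kappa(S^{-1}AS^{-1})\le\frac C{(1-\eta_h)^2}\,\frac{\Psi_h}{\underline d}. \tag{8}
$$

*Proof.* Positive definiteness follows from (4). Let $\beta$ be the function equal to $\beta_K$ on $K$. The chain rule gives $\nabla\phi_j\cdot\mathbb D_K\nabla\phi_j\le C\beta_K$, so $\|\phi_j\|_a^2\le C\int_{\omega_j}\beta\,dx$.

For the first bound take $W=I$ and $\rho|_K=1/|K|$. Theorem 3.1 gives $\sigma_{\max}(A)\le CM_h$. Theorem 3.2 applies because $\int_{\omega_j}\rho\,dx\ge1$. Here $\Phi(\rho)=N\Theta_h$ for $d\le2$ and $\Phi(\rho)=|\Omega|^{2/d-1}N\Theta_h$ for $d\ge3$.

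For the second bound take $W=S$. By (4),
$$
(1-\eta_h)\|\phi_j\|_a^2\le a_{jj}\le2\|\phi_j\|_a^2\le C\int_{\omega_j}\beta\,dx .
$$
Theorem 3.1 gives $\sigma_{\max}(S^{-1}AS^{-1})\le2(d+1)/(1-\eta_h)$. Theorem 3.2 applies with $\rho=C\beta$, and $\Phi(\rho)\le C\Psi_h$. $\square$

We now compare (8) with [WHL, Theorem 3.3]. That theorem inherits the hypothesis $\varepsilon_h<1$ from the two theorems preceding it. It involves $C_0=\sqrt{p_{\max}}/\underline d$, where $p_{\max}\ge1$ is the largest number of vertices in a patch. After the powers of $N$ are collected, its bounds for $d=1$ read
$$
\kappa(A)\le C(1+C_0H_h)\frac{NM_h}{\underline d},\qquad
\kappa(S^{-1}AS^{-1})\le\frac{C(1+C_0H_h)}{(1-\varepsilon_h)\,\underline d}\sum_K\frac{\mathbb D(x_K)}{|K|}. \tag{9}
$$
For $d\ge2$ they read
$$
\kappa(A)\le\frac{C(1+C_0H_h)}{1-\varepsilon_h}\,\frac{NM_h\Theta_h}{\underline d},\qquad
\kappa(S^{-1}AS^{-1})\le\frac{C(1+C_0H_h)}{(1-\varepsilon_h)^2}\,\frac{\Psi_h}{\underline d}, \tag{10}
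$$
except that in the first bound the factor $1-\varepsilon_h$ is printed in the numerator. This is a misprint: the argument in [WHL] produces it in the denominator, and the printed bound would tend to zero as $\varepsilon_h\to1$, whereas $\kappa\ge1$.

**Corollary 3.1.** *Assume $H_h<\underline d$.*

*(a) For $d=1$, the bounds (9) hold on every mesh.*

*(b) For $d\ge2$, the bounds (10) hold whenever $\eta_h\le\varepsilon_h$. In particular, they hold if every element is of one of the three types in Lemma 3.1.*

*(c) For $d\ge2$, the bounds (10) hold on every mesh with $3H_h\max_K\gamma_K\le\underline d$, and in this case they also hold as printed in [WHL].*

*In all cases $C$ depends only on $d$ and $\Omega$.*

*Proof.* (a) Replacing $\mathbb D$ by the constant $\mathbb D(x_K)$ on each element leaves $A$ unchanged and makes $\eta_h=0$. Apply Theorem 3.3 to the new coefficient, for which $|K|\beta_K=\mathbb D(x_K)/|K|$. This gives the second bound. The first follows because $\mathbb D(x_K)\le\mathbb D_K+H_h\le(1+C_0H_h)\mathbb D_K$.

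(b) The right-hand sides of (8) increase with $\eta_h$.

(c) Here $\varepsilon_h\le1/3$, and $\eta_h\le1/2$ by (5). The powers of $1-\varepsilon_h$ and $1-\eta_h$ can therefore be absorbed in $C$. $\square$

The main application in [WHL] is to $\mathbb D^{-1}$-uniform meshes, for which $(F_K')^{-1}\mathbb D_K(F_K')^{-T}=\beta I$ with the same number $\beta$ on all elements. These fall under case 3 of Lemma 3.1. Taking determinants on an element with $|K|\ge|\overline K|$ shows that $\beta\le C\overline d\,N^{2/d}$. Thus, for such meshes and $H_h<\underline d$,
$$
\kappa(S^{-1}AS^{-1})\le\frac C{(1-\varepsilon_h)^2}\,\frac{\overline d}{\underline d}\,N^{2/d},
$$
so this conclusion of [WHL] is valid without an additional hypothesis.

## 4 Examples with flat elements

We first show on one triangle that the shape factor in (5) is needed.

**Example 4.1.** Let $K$ have vertices $P_0=(0,y)$, $P_1=(-r,0)$, $P_2=(r,0)$ with $0<y\le r\le\frac12$, and let $\mathbb D=(1+x_1)I$. Then $\mathbb D_K=\mathbb D_{12}=I$, $\mathbb D_{01}=(1-\frac r4)I$, and $\mathbb D_{02}=(1+\frac r4)I$. Formula (3) gives
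$$
B_K=\begin{pmatrix}1&-r^2/(4y)\\-y/12&1\end{pmatrix},\qquad
\eta_K=\frac{r^2}{4y}\ge\frac{h_K}{8\sin\theta},
$$
where $\theta$ is the largest angle. The dependence on $h_K/\sin\theta$ in Lemma 3.1 is therefore attained up to a constant. However small $r$ is, the symmetric part of $B_K$ becomes indefinite as $y\to0$.

One such element is enough to invalidate the global bounds.

**Theorem 4.1.** *Let $d\ge2$, $\Omega=(0,1)^d$, and $\mathbb D=(1+x_1)I$, so that $\underline d=1$. For every sufficiently large $n$ there are meshes $\mathcal T(t)$, $0<t\le\frac12$, with $H_h\le d^{5/2}/n$, and a number $t_*\in(0,\frac12)$, with the following properties.*

*(i) $\lambda_{\min}(A_s)\to-\infty$ as $t\to0$.*

*(ii) $A_s$ is positive definite for $t>t_*$. As $t\downarrow t_*$, both $\kappa(A)$ and $\kappa(S^{-1}AS^{-1})$ tend to $+\infty$, while $N$, $C_0$, $M_h$, $\Theta_h$, and $\Psi_h$ remain bounded.*

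*Hence neither bound in (10), as printed or as corrected, follows from a smallness condition on $H_h$ alone.*

*Proof.* Write $b=1+x_1$, and let $b_{ij}$ be its mean over $\Gamma_{ij}$. Divide $\Omega$ into cubes of side $1/n$ and each cube into $d!$ simplices in the standard way. Choose a simplex $T$ with no vertex on $\partial\Omega$. Label its vertices $Q,P_1,\dots,P_d$ so that $b(P_1)<b(P_2)$. The mesh $\mathcal T(t)$ is obtained by joining the new vertex
$$
P_0=tQ+\frac{1-t}d\,(P_1+\dots+P_d)
$$
to the facets of $T$. All diameters are at most $\sqrt d/n$, which gives the bound on $H_h$.

The element $K_t$ with vertices $P_0,\dots,P_d$ has volume $t|T|$. The other new elements have volume $(1-t)|T|/d$ and remain nondegenerate at $t=0$. Let $\psi_Q,\psi_1,\dots,\psi_d$ be the barycentric coordinates of $T$, and put $\nu=\nabla\psi_Q$. On $K_t$,
$$
t\nabla\phi_0=\nu,\qquad t\nabla\phi_j=t\nabla\psi_j-\frac{1-t}d\,\nu\quad(1\le j\le d). \tag{11}
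$$

*Choice of $n$.* The right-hand sides of (11) are continuous and nonzero on $[0,\frac12]$. By compactness and scaling, the ratios $|\nabla\phi_j|/|\nabla\phi_i|$ on all elements of $\mathcal T(t)$ are bounded independently of $t$ and $n$. Let $b_K\ge1$ be the mean of $b$ over $K$, so that $b_{ij}=b_K+O(1/n)$. By (2), an element $K\in\omega_i$ contributes
$$
\frac{|K|}{d+1}\sum_{j\ne i}b_{ij}\,(\nabla\phi_i-\nabla\phi_j)\cdot\nabla\phi_i=|K|\,|\nabla\phi_i|^2\big(b_K+O(1/n)\big)
$$
to $a_{ii}$, uniformly in $t$. For large $n$ the diagonal of $A$ is therefore positive for all $t$, and $S$ is defined.

The elements of $\mathcal T(\frac12)$ have finitely many shapes, independent of $n$. On this mesh $\eta_h=O(1/n)$ by (5), so $A_s$ is positive definite for large $n$. Fix an $n$ with these two properties.

*Proof of (i).* By symmetry, the mean of $\phi_k$ over the interface $\Gamma_{0j}\subset K_t$ has one value $\alpha$ for $k\in\{0,j\}$ and a smaller value $\alpha'$ for the other $k$. Both values depend only on $d$. Since $b$ is affine,
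$$
\delta:=b_{02}-b_{01}=(\alpha-\alpha')\big(b(P_2)-b(P_1)\big)
$$
is positive and independent of $t$. Put $s=\delta/4$ and $u=(1+s)\phi_1-\phi_2$. By (11), on $K_t$ and for $j,k\ge1$,
$$
t\nabla u=-\frac sd\,\nu+O(t),\qquad t\,g_{0j}=-\frac{d+1}d\,\nu+O(t),\qquad t\,g_{jk}=O(t).
$$
The contributions of all other elements stay bounded as $t\to0$. Hence (2) gives
$$
\begin{aligned}
\mathbf u^TA\mathbf u&=\frac{t|T|}{d+1}\sum_{0\le i<j\le d}(u_j-u_i)\,b_{ij}\,g_{ij}\cdot\nabla u+O(1)\\
&=\frac{s\,|T|\,|\nu|^2}{d^2\,t}\big((1+s)b_{01}-b_{02}\big)+O(1).
\end{aligned}
$$
Since $b\le2$, we have $(1+s)b_{01}-b_{02}\le2s-\delta=-\delta/2$. The vector $\mathbf u$ does not depend on $t$, so (i) follows.

*Proof of (ii).* The function $\lambda_{\min}(A_s)$ is continuous on $(0,\frac12]$, positive at $\frac12$, and negative near $0$. Let $t_*$ be its largest zero. The matrix $S$ is continuous and invertible on $[t_*,\frac12]$. Thus the smallest eigenvalues of $A_s$ and $S^{-1}A_sS^{-1}$ are positive for $t>t_*$ and tend to zero as $t\downarrow t_*$.

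The largest singular value of a matrix is at least its largest diagonal entry, so neither numerator tends to zero. Both condition numbers therefore tend to $+\infty$. On $[t_*,\frac12]$ the connectivity is fixed and no element degenerates, so the listed mesh quantities are bounded. $\square$

Part (i) also contradicts Lemmas 3.2 and 3.3 and Theorem 3.2 of [WHL]. The error is in the proof of Lemma 3.2 there, where an integral over $\partial K$ is estimated with no factor for the shape of $K$. Written for two different functions, that elementwise estimate says $\|B_K-\mathbb D_K\|_2\le H_h$. On every mesh where this inequality is true, we have $\eta_h\le\varepsilon_h$ and Corollary 3.1(b) applies.

## 5 Conclusions

The linear FVEM stiffness matrix is the finite element matrix of the piecewise constant coefficient $B_K$ in (2). When $\eta_h<1$, its condition number can be bounded, with and without Jacobi scaling, by the Cauchy–Schwarz inequality and one weighted Sobolev estimate. The resulting bounds (8) contain the same mesh quantities as those of [WHL].

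In one dimension this proves the main theorem of [WHL] in full. In higher dimensions that theorem is false for arbitrary fine meshes, so some further hypothesis is unavoidable. With its misprint corrected, it holds under the original condition $H_h<\underline d$ for the three element types of Lemma 3.1, and on every mesh under the condition $3H_h\max_K\gamma_K\le\underline d$. These conditions, like $\eta_h<1$, are sufficient; we do not claim that they are necessary for a given mesh. If $\mathbb D$ is replaced by its element averages before assembly, then $\eta_h=0$ and (8) holds on every simplicial mesh.
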